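# Privacy Without Convergence: Differentially Private MCMC at a Cost Independent of Run Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** One exact draw from a posterior with a bounded log-likelihood is differentially private. When the draw is made by Markov chain Monte Carlo (MCMC), the general-purpose guarantees either charge for every iteration or assume that the chain mixes on every possible dataset. We show that neither is necessary. Run a reversible chain for a geometric time, and release its state only if the chain returns to its starting point within a second geometric time. If one record changes the chain's stationary weights and flows by a factor of at most $e^{\Delta}$, this rule is $(\epsilon,\delta)$-private with $\epsilon\sim(e^\Delta-1)\log(1/\delta)$ as $\delta\to0$, whatever the run length, dimension or mixing time. The coefficient is sharp. We then use simulated tempering to implement the exponential mechanism for arbitrary bounded log-likelihoods. The resulting algorithm is private on all datasets, and accurate on each dataset where non-private tempering works. With overhead polynomial in $1/\delta$, its $\epsilon$ comes within any fixed factor of the guarantee for exact sampling.

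## 1 INTRODUCTION

Bayesian models are often fit to records that must stay confidential, and posterior sampling is an attractive way to protect them. Dimitrakakis et al. (2014) and Wang et al. (2015) showed that a single posterior draw is differentially private when each record has a bounded effect on the log-likelihood. This *one posterior sample* (OPS) method is an instance of the exponential mechanism (McSherry and Talwar, 2007).

Few posteriors can be sampled exactly, and Foulds et al. (2016) identified this as a basic gap between theory and practice. An MCMC sample inherits the OPS guarantee if the chain has converged, but convergence generally cannot be checked. Without it they could only add up the costs of the individual updates, which multiplied $\epsilon$ by 400 in their case study. Their alternative, perturbing sufficient statistics, needs exponential family structure. Better diagnostics cannot close the gap in general, since deciding whether a chain has converged is computationally hard (Bhatnagar et al., 2011).

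This paper shows that privacy can be enforced without deciding whether the chain has converged. It suffices to check that the chain finds its way back to where it started. A chain can pass this check while missing the dominant mode of the posterior. Its output is then inaccurate, but it is still private. Our contributions are the following:

- We introduce the *round-trip sampler*, and prove a privacy bound that does not depend on the number of iterations. It needs no assumption of mixing, convexity or smoothness (Theorem 1).
- We show that the leading term of the bound is exact, and that no such bound holds without the return trip (Proposition 2).
- We give an MCMC implementation of the exponential mechanism that is always private, and is accurate whenever simulated tempering is efficient on the observed data. It needs no normalizing constants, and its $\epsilon$ can be made arbitrarily close to that of OPS (Theorem 2).

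## 2 BACKGROUND

This section fixes notation and reviews earlier work. The new results start in Section 3.

### 2.1 DIFFERENTIAL PRIVACY AND POSTERIOR SAMPLING

Two datasets $\mathbf X,\mathbf X'$ are *neighbors* if they differ in one record. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private (Dwork and Roth, 2014) if, for all neighbors and all measurable $A$,
$$Pr(\mathcal M(\mathbf X)\in A)\le e^\epsilon Pr(\mathcal M(\mathbf X')\in A)+\delta .$$
Only the output is observed. Internal randomness, including the run lengths used below, stays secret.

Let $\pi$ be a prior on a standard Borel space $\Theta$. Our target is
$$\pi_{\mathbf X}(d\theta)\propto e^{\ell_{\mathbf X}(\theta)}\pi(d\theta),\qquad \sup_\theta|\ell_{\mathbf X}(\theta)-\ell_{\mathbf X'}(\theta)|\le\Delta\ \text{ for all neighbors.}\tag{1}$$
An exact draw from $\pi_{\mathbf X}$ is $(2\Delta,0)$-private. For OPS at temperature $T$ we have $\ell_{\mathbf X}(\theta)=T^{-1}\sum_{i=1}^N\log Pr(\mathbf x_i|\theta)$. If each log-likelihood term lies in $[-L,0]$, then $\Delta=L/T$ and $-N\Delta\le\ell_{\mathbf X}\le0$.

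### 2.2 PRIVACY AND MCMC

Existing guarantees for approximate sampling are mainly of three kinds.

The first kind composes the costs of the updates (Wang et al., 2015; Foulds et al., 2016; Heikkilä et al., 2019; Yıldırım and Ermiş, 2019). No convergence is needed, but the bound grows at least as the square root of the number of iterations.

The second kind transfers privacy from the target to a sampler that is close to it (Wang et al., 2015; Minami et al., 2016; Ganesh and Talwar, 2020). This requires a known convergence bound that is uniform over datasets, including adversarial ones. Such bounds are available for log-concave targets, but rarely otherwise.

The third kind analyzes the last iterate of noisy gradient methods. Bounds that are uniform in time hold under convexity (Chourasia et al., 2021; Altschuler and Talwar, 2022). Without convexity they are known on bounded domains, with dependence on the diameter (Asoodeh and Diaz, 2023), and for Langevin algorithms on a class of non-convex potentials (Bertazzi et al., 2025). Mustafi and Mukherjee (2026) prove related stability bounds for the birth–death Langevin flow. These analyses are specific to gradient dynamics.

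The closest work to ours is that of Seeman et al. (2021), who use regeneration at an artificial atom to sample the exponential mechanism exactly. They obtain pure privacy. Their method needs a known lower bound on the probability of entering the atom in one step from every state, and they note that it can be prohibitively slow in high dimension. We assume nothing about returns to the atom. The goal of keeping privacy when a heuristic fails is due to Neel et al. (2019), who achieve it for optimizers that can certify their own success. MCMC offers no such certificate.

## 3 PRIVACY FOR REVERSIBLE CHAINS: ONE WAY VS ROUND TRIP

Table 1 compares our results with the two general-purpose approaches.

| Method | $\epsilon$ | Mixing assumption needed for privacy |
|---|---|---|
| Composition over $n$ updates | $O(\Delta\sqrt{n\log(1/\delta)}+n\Delta^2)$ | None |
| OPS by a converged chain | $2\Delta$ | Known bound for every dataset |
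| Round trip (Theorems 1 and 2a) | $O(\Delta\log(1/\delta))$ | None |
| Round trip, $\delta^{-O(1/\kappa)}$ overhead (Theorem 2b) | $(2+\kappa)\Delta$ | None |

*Table 1: $(\epsilon,\delta)$ guarantees for MCMC implementations of Equation 1, with $\Delta\le1$.*

### 3.1 THE ROUND-TRIP SAMPLER

Let $S$ be a standard Borel space with a public point $o$, the *root*. A *rooted chain* consists of a finite measure $\mu$ with $\mu(\{o\})>0$ and a Markov kernel $P$ for which $\mu(dx)P(x,dy)$ is symmetric. Its *edge measure* $c$ is the restriction of $\mu(dx)P(x,dy)$ to $\{x\ne y\}$. The measure $\mu$ need not be normalized. Section 4.1 shows how to attach a root to a continuous parameter space.

**Definition 1.** Rooted chains $(\mu,P)$ and $(\mu',P')$ are *$\Delta$-close* if $e^{-\Delta}\mu\le\mu'\le e^\Delta\mu$ and $e^{-\Delta}c\le c'\le e^\Delta c$.

For standard samplers, closeness follows from the sensitivity bound alone. Write $w$ for the unnormalized density in Equation 1.

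- Metropolis–Hastings with a data-independent proposal $f$ has edge density $\min\{w(x)f(x,y),\,w(y)f(y,x)\}$. Neighbors give $\Delta$-close chains.
- A Gibbs update of a variable or a block has edge density $w(x)w(y)$ divided by the integral of $w$ over the updated variables. Neighbors give $3\Delta$-close chains.
- Mixing kernels with public probabilities preserves these bounds. This covers random-scan Gibbs sampling.

**Algorithm 1 (round-trip sampler with rate $\lambda>0$).**

1. Draw independent $\sigma_1,\sigma_2$ with $Pr(\sigma\ge i)=(1+\lambda)^{-i}$ for $i=0,1,\dots$. Each has mean $1/\lambda$.
2. Run the chain $\xi_0=o,\xi_1,\dots,\xi_{\sigma_1+\sigma_2}$.
3. If $\xi_i=o$ for some $\sigma_1\le i\le\sigma_1+\sigma_2$, release $\xi_{\sigma_1}$. Otherwise release the symbol $\bot$.

The chain itself is unchanged, and the return trip doubles the expected run length.

### 3.2 THEORETICAL RESULTS

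All proofs are in the supplementary material. Let $\tau=\min\{i\ge0:\xi_i=o\}$, and define
$$u(x)=E_x\big[(1+\lambda)^{-\tau}\big].$$
This is the probability that the return trip from $x$ succeeds.

**Lemma 1.** *The law of $\xi_{\sigma_1}$ is $u\mu/\int u\,d\mu$. The output law $Q$ of Algorithm 1, restricted to $S$, is $u^2\mu/\int u\,d\mu$.*

The return trip therefore replaces $u$ by $u^2$. Small values of $u$ can be extremely sensitive to the data. Squaring suppresses them, and yields a quantity that the chain's Dirichlet form controls.

**Theorem 1.** *Suppose that neighboring datasets give $\Delta$-close rooted chains. For every $\lambda>0$ and every $t\ge7$, Algorithm 1 is*
$$\big(\Delta+t(e^\Delta-1),\ 2te^{1-t}\big)\text{-differentially private.}$$
*On any dataset, its output is within total variation distance $2\lambda\,E[\tau]$ of $\mu/\mu(S)$, where the expectation is for a start drawn from $\mu/\mu(S)$.*

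For example, $\Delta=0.05$ and $t=18.5$ give $(1,10^{-6})$-privacy, whether the chain runs for a hundred steps or a trillion. Since $\lambda$ affects only accuracy, the analyst can run the chain for as long as time allows.

**Proposition 2.** *Fix $\Delta>0$.*

*(a) If Algorithm 1 is $(\epsilon,\delta)$-private for all $\Delta$-close chains and all $\lambda$, and $0<\delta<1/4$, then $\epsilon\ge(e^\Delta-1)\log\frac1{4\delta}-\log2$.*

*(b) There are Gibbs samplers for targets satisfying Equation 1 for which the laws of $\xi_{\sigma_1}$ on two neighboring datasets have total variation distance arbitrarily close to 1. The same holds for a fixed run length.*

Part (a) shows that the coefficient of $\log(1/\delta)$ in Theorem 1 is exact. Part (b) shows that hiding the intermediate states is not enough. Ganesh and Talwar (2020) report a similar failure for Metropolis chains on the hypercube.

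## 4 PRIVATE SIMULATED TEMPERING

Theorem 1 is useful when the root is easy to revisit. No single point of a high-dimensional posterior has this property. Simulated tempering supplies a root, because the chain regenerates whenever it heats up to the prior (Marinari and Parisi, 1992; Geyer and Thompson, 1995; Brockwell and Kadane, 2005).

### 4.1 THE TEMPERING CHAIN

We make two assumptions, neither of which concerns mixing.

1. We can sample from $\pi$ and evaluate $\ell_{\mathbf X}$. Equation 1 holds with $0<\Delta\le1$, and $-m\le\ell_{\mathbf X}\le0$ for a public integer $m\ge1$.
2. For $j=1,\dots,m$ we can simulate a kernel $P_j$ that is reversible for $w_j=e^{j\ell_{\mathbf X}/m}\pi$. Its edge measure changes by a factor of at most $e^{3\Delta}$ between neighbors.

For OPS one can take $m=\lceil N\Delta\rceil$ and any of the kernels in Section 3.1. Let $P_0$ draw afresh from $w_0=\pi$, and write $Z_j=w_j(\Theta)$.

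Given $k\le m$ and positive weights $z_0=1,z_1,\dots,z_k$, the *tempering chain* lives on $\{o\}\cup(\Theta\times\{0,\dots,k\})$. From $o$ it moves with probability $1/3$ to $(\theta,0)$ with $\theta\sim\pi$, and otherwise stays. From $(\theta,j)$ it picks one of three moves with equal probability: update $\theta$ by $P_j$, propose level $j+1$, or propose level $j-1$. A proposed level $i\in\{0,\dots,k\}$ is accepted with probability
$$\min\big\{1,\ e^{(i-j)\ell_{\mathbf X}(\theta)/m}z_j/z_i\big\}.$$
A proposal of $k+1$ is rejected, and a proposal of $-1$ leads to $o$. This is a rooted chain with $\mu(\{o\})=1$ and $\mu=w_j/z_j$ on level $j$.

The *ideal* chain has $z_j=Z_j$, so that all levels are equally likely. Let $h(\mathbf X)$ be its expected time to hit $o$ from stationarity, maximized over $k\le m$. This measures the cost of non-private simulated tempering when the normalizing constants are given for free.

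**Proposition 3.** *If each $P_j$ has spectral gap at least $\gamma\in(0,1]$ on the dataset $\mathbf X$, then $h(\mathbf X)=O(m^2/\gamma)$.*

The gap condition is only sufficient. The time $h(\mathbf X)$ can also be small for multimodal posteriors.

### 4.2 THE ALGORITHM

If good weights are public, Theorem 1 applies directly. In general they must be estimated from the data, and releasing $m$ estimates would bring back the cost of composition. We keep them secret. They are estimated level by level, as in approximate counting (Jerrum et al., 1986), but from round trips. One randomized test, in the style of propose-test-release (Dwork and Lei, 2009), then checks that few round trips failed.

The inputs are a guess $h\ge1$ for $h(\mathbf X)$, an accuracy $\alpha$, the parameter $\delta$, and tuning constants $d,\beta>0$. Put
$$\delta_1=\frac\delta{10},\qquad \eta=\frac{d\,\delta_1^{2/\beta}}{100m},\qquad\lambda=\frac{\alpha\eta}{24hm},\qquad R=\Big\lceil\Big(\frac{100}{\eta\Delta}\Big)^2\log\frac{6(m+1)}{\delta_1}\Big\rceil .$$

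**Algorithm 2.**

1. *Calibrate.* Set $z_0=1$. For $k=0,\dots,m$:
   - Run Algorithm 1 independently $R$ times on the tempering chain with weights $z_0,\dots,z_k$.
   - Let $\hat a$ and $\hat q$ be the fractions of outputs equal to $o$ and to $\bot$.
   - Let $\hat b$ be the average of $g$ over the outputs. Here $g(\theta,k)=e^{\ell_{\mathbf X}(\theta)/m}$ if $k<m$, $g(\theta,k)=1$ if $k=m$, and $g=0$ on all outputs outside level $k$.
   - Put $\hat D_k=(\hat q+\eta)/\min(\hat a,\hat b)\in(0,\infty]$. If $\hat D_k>1$, halt and output $\bot$. Otherwise set $z_{k+1}=z_k\hat b/\hat a$.
2. *Test.* Let $s=\max\{0,\log(d/\max_k\hat D_k)\}$. Continue with probability $\psi(s)=1/(1+e^{-\beta s}/\delta_1)$. Otherwise output $\bot$.
3. *Release.* Make $R$ fresh runs of Algorithm 1 with weights $z_0,\dots,z_m$. Output the $\theta$ of the first result of the form $(\theta,m)$, or $\bot$ if there is none.

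### 4.3 THEORETICAL RESULTS

**Theorem 2.** *There is a universal constant $C$ such that the following holds under Assumptions 1 and 2. Let $h\ge1$, $0<\alpha\le1/2$ and $0<\delta\le\alpha/m$.*

*(a) With $d=e^{-50}$ and $\beta=\log(1/\delta_1)$, Algorithm 2 is $(C\Delta\log(1/\delta),\delta)$-differentially private. Its expected number of chain steps is at most $Chm^5\log(1/\delta)/(\alpha\Delta^2)$.*

*(b) For $0<\kappa\le1$, with $d=e^{-50}(\kappa\delta)^2$ and $\beta=\kappa/100$, Algorithm 2 is $((2+\kappa)\Delta,\delta)$-differentially private. Its expected number of chain steps is at most $h\Delta^{-2}\delta^{-C/\kappa}$.*

*In both cases, on every dataset with $h(\mathbf X)\le h$, the output is within total variation distance $\alpha$ of $\pi_{\mathbf X}$.*

The privacy statements hold even if the guess $h$ is wrong by an exponential factor, or the kernels $P_j$ are reducible. The accuracy statement involves only the dataset at hand. The running time is linear in $h$ and has no further dependence on $\Theta$.

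**Remark 1.** Take $\kappa$ fixed and $\delta,\Delta$ inverse polynomial in $N$. Part (b) runs OPS at temperature $(2+\kappa)L/\epsilon$, against $2L/\epsilon$ for an exact sampler, in time $h\cdot\mathrm{poly}(N)$. Thus a polynomial bound on $h(\mathbf X)$ for *typical* data gives a polynomial-time algorithm with *worst-case* privacy. On those data it inherits every high-probability utility bound for the exponential mechanism at that temperature, up to probability $\alpha$.

**Remark 2.** One might expect the sensitivity of $z_k$ to grow with $k$, since $z_k$ is a product of $k$ estimated ratios. However, Lemma 1 shows that $z_{k+1}$ estimates the single integral $\int u(\theta,k)^2\,w_{k+1}(d\theta)$. Earlier weights enter only through $u$, and their influence is damped when round trips rarely fail.

## 5 CONCLUSION

We have shown that the privacy of MCMC can be separated from its convergence. A return trip gives a guarantee that is independent of run length. Combined with tempering, it recovers the guarantee of exact posterior sampling up to an arbitrarily small factor and an additive $\delta$.

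The constants in Theorem 1 are small. Those in Theorem 2 have not been optimized and are far too large for direct use. The results require reversibility, and do not cover proposals that use gradients of the private likelihood. The main question left open is whether the two parts of Theorem 2 can be combined: is $\epsilon=O(\Delta)$ achievable in time polylogarithmic in $1/\delta$?

---

# Supplementary Material

## A ADVERSARIAL EXAMPLES

This appendix proves Proposition 2.

**Part (a).** Let $S=\{0,\dots,n\}$ and $o=0$. Let $\mu$ be counting measure, and give each pair of adjacent states edge measure $c=1/2$. Put $\mu'=e^\Delta\mu$ and $c'=e^{-\Delta}c$. Each chain stays put with the remaining probability.

Solving $Pu=(1+\lambda)u$ away from the root gives
$$u(x)=\frac{\cosh(a(n+\frac12-x))}{\cosh(a(n+\frac12))}\le2e^{-ax},\qquad\cosh a=1+\lambda .$$
The second chain has the same formula with $\cosh a'=1+e^{2\Delta}\lambda$. By Lemma 1 and dominated convergence, $Q(\{x\ge j\})\to e^{-2aj}/(1+e^{-a})$ as $n\to\infty$, and likewise for $Q'$.

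Now let $\lambda\to0$, so that $a\to0$ and $a'/a\to e^\Delta$. Choose $j$ with $e^{-2aj}\to4\delta$. The two probabilities tend to $2\delta$ and $\frac12(4\delta)^{e^\Delta}$. Privacy forces $\delta\le\frac12e^\epsilon(4\delta)^{e^\Delta}$, which is the claim. $\square$

**Part (b).** Let $\Theta$ be the binary strings of length at most $n$, rooted at the empty string, with prior proportional to $M^{|\theta|}$. The dataset is one bit $x$. Put $\ell_x(\theta)=0$ if $\theta$ ends in $x$, and $\ell_x(\theta)=-\Delta$ otherwise.

The sets $\{\theta,\theta0,\theta1\}$ with $|\theta|<n$ even, together with the remaining singletons, partition $\Theta$. The same is true with $|\theta|$ odd. The sampler picks one of these two partitions at random, and redraws $\theta$ from the posterior conditioned on its block. The two block labels determine $\theta$, so this is a two-variable random-scan Gibbs sampler.

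Let $M\to\infty$. In the limit, a step from a string shorter than $n$ appends a fresh bit with probability $1/2$. Otherwise it redraws the last bit, if there is one. After $i<n$ steps the state consists of $\mathrm{Binomial}(i,1/2)$ independent bits, each equal to $x$ with probability $1/(1+e^{-\Delta})>1/2$. Their majority reveals $x$ with probability tending to 1 as $i\to\infty$. For a geometric run length, choose $\lambda$ small, then $n$ large, then $M$ large. $\square$

## B PROOFS OF THEORETICAL RESULTS

### B.1 THE OUTPUT LAW

For bounded measurable $f,g$, define
$$\mathcal E(f,g)=\tfrac12\int(f(y)-f(x))(g(y)-g(x))\,c(dx,dy),\qquad \mathcal B(f,g)=\mathcal E(f,g)+\lambda\int fg\,d\mu .$$
Reversibility gives $\mathcal B(f,g)=\int g\,[(1+\lambda)f-Pf]\,d\mu$.

We have $0\le u\le1$ and $u(o)=1$. Conditioning on the first step shows that $(1+\lambda)u=Pu$ away from $o$. Hence there is a constant $K$ with
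$$\mathcal B(u,g)=K\,g(o)\quad\text{for all bounded } g.\tag{2}$$
If $f(o)=1$, then $\mathcal B(u,f-u)=0$, so $\mathcal B(f,f)\ge\mathcal B(u,u)$. Taking $g=1$ and $g=u$ in Equation 2 now gives
$$0<K=\lambda\int u\,d\mu=\mathcal B(u,u)=\min_{f(o)=1}\mathcal B(f,f).\tag{3}$$
This is the classical Dirichlet principle (Doyle and Snell, 1984).

**Proof of Lemma 1.** For bounded $g$, let $f=\sum_{i\ge0}\lambda(1+\lambda)^{-i-1}P^ig$. Then $f(o)=E[g(\xi_{\sigma_1})]$ and $(1+\lambda)f-Pf=\lambda g$. Therefore
$$Kf(o)=\mathcal B(u,f)=\mathcal B(f,u)=\lambda\int gu\,d\mu,$$
which identifies the law of $\xi_{\sigma_1}$. Given $\xi_{\sigma_1}=x$, the return trip succeeds with probability $Pr_x(\tau\le\sigma_2)=u(x)$. Thus
$$Q(dx)=\frac{\lambda u(x)^2\mu(dx)}K,\qquad Q(\bot)=\frac{\mathcal E(u,u)}K=\frac\lambda K\int u(1-u)\,d\mu.\qquad\square\tag{4}$$

### B.2 PROOF OF THEOREM 1

Fix two $\Delta$-close rooted chains, with $\Delta>0$. Primes refer to the second chain, and we write $v$ for $u'$. The first lemma controls the failure probability.

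**Lemma 4.** *Let $\rho=2e^\Delta(e^\Delta-1)$. Then*
$$e^{-\Delta}\le K'/K\le e^\Delta,\qquad \mathcal B(u-v,u-v)\le\rho^2\,\mathcal E(u,u),\qquad Q'(\bot)\le e^{8\Delta}Q(\bot).$$

**Proof.** The first claim follows from the minimum in Equation 3.

Put $\phi=u-v$. Since $\phi(o)=0$, Equation 2 gives $\mathcal B(u,\phi)=\mathcal B'(v,\phi)=0$. By closeness and Cauchy–Schwarz,
$$\mathcal B'(\phi,\phi)=\mathcal B'(u,\phi)-\mathcal B(u,\phi)\le(e^\Delta-1)\Big[\sqrt{\mathcal E(u,u)\mathcal E(\phi,\phi)}+\lambda\int u|\phi|\,d\mu\Big].$$
Equation 2 also gives $\mathcal B(u,|\phi|)=0$. Since $\mathcal E(|\phi|,|\phi|)\le\mathcal E(\phi,\phi)$,
$$\lambda\int u|\phi|\,d\mu=-\mathcal E(u,|\phi|)\le\sqrt{\mathcal E(u,u)\mathcal E(\phi,\phi)} .$$
Hence $\mathcal B(\phi,\phi)\le e^\Delta\mathcal B'(\phi,\phi)\le\rho\sqrt{\mathcal E(u,u)\mathcal B(\phi,\phi)}$, which is the second claim.

The triangle inequality now gives $\mathcal E(v,v)\le(1+\rho)^2\mathcal E(u,u)$. Also
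$$e^{3\Delta}-1-\rho=(e^\Delta-1)(e^{2\Delta}-e^\Delta+1)\ge0.$$
So $\mathcal E'(v,v)\le e^{7\Delta}\mathcal E(u,u)$, and the third claim follows from Equation 4. $\square$

The next lemma is the core of the paper. It tests the equations for $u$ and $v$ against powers of their ratio. Testing with powers comes from elliptic regularity (Moser, 1961), and the conclusion resembles the higher integrability theorem of Meyers (1963). To obtain an exact chain rule for jump processes, we interpolate linearly along edges, as in the cable systems of Varopoulos (1985).

**Lemma 5.** *For every $t>1$,*
$$Q\Big(\Big\{x\in S:\ \frac{u(x)^2}{K}>e^{t(e^\Delta-1)}\frac{v(x)^2}{K'}\Big\}\Big)\le2te^{1-t}.$$

**Proof.** *Step 1: a chain rule.* Let $\Omega$ be the disjoint union of $S\times S\times[0,1]$ and $S$. Let $\omega$ be the finite measure equal to $\frac12c\otimes\mathrm{Lebesgue}$ on the first part and $\lambda\mu$ on the second. The corresponding measure for the other chain is $r\omega$, for a function $r$ with $e^{-\Delta}\le r\le e^\Delta$.

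For bounded $f$ on $S$, define functions $\bar f$ and $\nabla f$ on $\Omega$. On the first part,
$$\bar f(x,y,\zeta)=(1-\zeta)f(x)+\zeta f(y),\qquad\nabla f(x,y,\zeta)=f(y)-f(x).$$
On the second part, $\bar f=\nabla f=f$. Write $f_+=\max(f,0)$. Since $f_+(y)-f_+(x)=\int_0^1\nabla f\,\mathbf 1\{\bar f>0\}\,d\zeta$, we have
$$\mathcal B(g,f_+)=\int_{\{\bar f>0\}}\nabla g\,\nabla f\,d\omega .$$
The same identity holds for $\mathcal B'$, with $r\omega$ in place of $\omega$.

*Step 2: two identities.* Put $U=\nabla u$, $V=\nabla v$ and $H=\bar u/\bar v\in[0,\infty]$, with $0/0=0$. For $s>0$, apply Equation 2 in each chain to the function $(u-sv)_+$. Its value at $o$ is $(1-s)_+$, so
$$\int_{\{H>s\}}U(U-sV)\,d\omega=K(1-s)_+,\qquad\int_{\{H>s\}}V(U-sV)\,r\,d\omega=K'(1-s)_+ .$$
Fix $p>0$ and $M\ge1$, and put $G=\min(H,M)$ and $W=GV$. Multiply the first identity by $p(p+1)s^{p-1}$ and the second by $(p+1)(p+2)s^p$. Integrate over $s\in(0,M)$. Fubini's theorem applies because $U$ and $V$ are bounded, and gives
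$$\int G^p\big[(p+1)U^2-pUW\big]\,d\omega=K,$$
$$\int G^p\big[(p+2)UW-(p+1)W^2\big]\,r\,d\omega=K'.$$

*Step 3: a moment bound.* Take $p+2$ times the first of these, minus $p$ times the second:
$$\int G^p\Big[(p+1)(p+2)U^2-p(p+2)(1+r)UW+p(p+1)rW^2\Big]d\omega=(p+2)K-pK'.\tag{5}$$
Let $\Gamma=1-p(p+2)\sinh^2(\Delta/2)$, and suppose that $\Gamma>0$. Minimizing over $W$ shows that the bracket is at least
$$\frac{p+2}{p+1}\Big[(p+1)^2-p(p+2)\frac{(1+r)^2}{4r}\Big]U^2\ \ge\ \Gamma U^2 .$$
Here we used $(1+r)^2/(4r)\le1+\sinh^2(\Delta/2)$ and $(p+1)^2-p(p+2)=1$.

The integrand in Equation 5 is therefore nonnegative, and we may keep only the part of $\Omega$ that is a copy of $S$. On that part, $U^2\,d\omega=K\,dQ$. Letting $M\to\infty$ gives $\Gamma\int_SH^p\,dQ\le p+2-pK'/K$. On $x>0$, the function $x^{p/2}(p+2-px)$ has maximum 2, at $x=1$. Hence
$$\int_S\Big(\frac{K'}KH^2\Big)^{p/2}dQ\le\frac2\Gamma.\tag{6}$$

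*Step 4: the tail.* Take $p=2(1-1/t)/(e^\Delta-1)$. Since $4\sinh^2(\Delta/2)=e^{-\Delta}(e^\Delta-1)^2$,
$$1-\Gamma=(1-1/t)(e^\Delta-1/t)e^{-\Delta}\le1-1/t .$$
So $\Gamma\ge1/t$. Also $(p/2)\,t(e^\Delta-1)=t-1$. Markov's inequality applied to Equation 6 gives the result. $\square$

**Proof of Theorem 1.** Put $\epsilon=\Delta+t(e^\Delta-1)$. On the part of $S$ outside the set in Lemma 5, Equation 4 and $\mu\le e^\Delta\mu'$ give $Q\le e^\epsilon Q'$. The same holds at $\bot$ by Lemma 4, because $t\ge7$ implies $\epsilon\ge8\Delta$. This proves privacy.

For accuracy, note that $Q\ge u^2\mu/\mu(S)$ on $S$. The total variation distance is therefore at most $\int(1-u^2)\,d\mu/\mu(S)$. Finally, $1-u^2\le2(1-u)$ and
$$1-u(x)\le\lambda E_x[\tau].\qquad\square\tag{7}$$

### B.3 PROOF OF THEOREM 2

We use the conventions $w_{m+1}=w_m$ and $Z_{m+1}=Z_m$. The notation $x\in e^{\pm y}$ means $|\log x|\le y$.

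**Estimation error.** Consider stage $k$, conditionally on the earlier stages. Let $Q$, $u$ and $K$ belong to the tempering chain with the current weights $z_0,\dots,z_k$. The statistics $\hat a,\hat b,\hat q$ are averages of $R$ independent $[0,1]$-valued variables, with means
$$a=Q(\{o\})=\lambda/K,\qquad b=\int g\,dQ,\qquad q=Q(\bot).$$
Put $D=(q+\eta)/\min(a,b)$ and $z^*=z_kb/a$. By Equation 4,
$$z^*=\|u\|^2,\qquad\text{where}\quad\|f\|^2:=\int f(\theta,k)^2\,w_{k+1}(d\theta)=z_k\int f^2g\,d\mu .\tag{8}$$

Call the transcript of the calibration step *good* if every estimate in it is within $\eta\Delta/100$ of its mean. There are at most $3(m+1)$ estimates. By Hoeffding's inequality, the transcript is good with probability at least $1-\delta_1$ on any dataset.

Suppose the transcript is good and $\min(D,\hat D_k)\le1$. Then either all of $a,b,q+\eta$ or all of their estimates are at least $\eta$. In both cases each of the three is estimated within a factor $e^{\pm\Delta/50}$. So on a good transcript,
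$$\min(D,\hat D_k)\le1\quad\Longrightarrow\quad \frac{\hat D_k}{D}\in e^{\pm\Delta/25}\ \text{ and }\ \frac{z_k\hat b/\hat a}{z^*}\in e^{\pm\Delta/25}.\tag{9}$$

**Stability of the calibration.** Put $\chi=e^{25}\sqrt d\,\Delta/50$. This equals $\Delta/50$ in case (a) and $\kappa\delta\Delta/50$ in case (b).

**Lemma 6.** *Take any good transcripts for neighbors $\mathbf X$ and $\mathbf X'$. Suppose that the first has $\hat D_k\le d$ for all $k\le m$. Then the second does not halt, and at every stage $k$:*

1. *the two tempering chains are $5\Delta$-close;*
2. *$\|u-v\|\le\chi\|u\|$, in the norm of Equation 8 for $\mathbf X$;*
3. *$z^{*\prime}/z^*\in e^{\pm(\Delta+3\chi)}$;*
4. *$\hat D_k'\le e^{50\Delta}\hat D_k$.*

**Proof.** We use induction on $k$. The hypothesis is that the second transcript reaches stage $k$, with $z_j'/z_j\in e^{\pm2\Delta}$ for all $j\le k$. It holds for $k=0$.

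Under this hypothesis, the measures $w_j/z_j$ change by a factor in $e^{\pm3\Delta}$. So do the edge measures $\frac13\min(w_j/z_j,\,w_{j+1}/z_{j+1})$ between levels. The edge measures within levels change by a factor in $e^{\pm5\Delta}$, by Assumption 2. The edges at $o$ do not change. This proves claim 1.

Apply Lemma 4 with $5\Delta$ in place of $\Delta$. Since $\Delta\le1$, we have $\rho\le2e^{10}\Delta$. Using $g\le1$ and $\mathcal E(u,u)=qK$,
$$\|u-v\|^2\le\frac{z_k}\lambda\,\mathcal B(u-v,u-v)\le\rho^2\,\frac{z_kq}a=\rho^2\,\frac qb\,\|u\|^2 .$$
By Equation 9, $q/b\le D\le2d$. Also $2e^{10}\Delta\sqrt{2d}\le\chi$. This proves claim 2.

Next, $z^{*\prime}/\|v\|^2\in e^{\pm\Delta}$ and $\|v\|/\|u\|\in[1-\chi,1+\chi]$. As $\chi\le1/50$, claim 3 follows.

Lemma 4 also gives $a'\ge e^{-5\Delta}a$ and $q'\le e^{40\Delta}q$. Hence $b'=a'z^{*\prime}/z_k'\ge e^{-9\Delta}b$, and
$$D'\le e^{49\Delta}D\le e^{49\Delta+\Delta/25}\hat D_k<1 .$$
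Equation 9 therefore applies to the second transcript. It gives $\hat D'_k\le e^{50\Delta}\hat D_k\le1$. This is claim 4, and shows that the second run does not halt at stage $k$.

Finally, claim 3 and Equation 9 give $|\log(z_{k+1}'/z_{k+1})|\le\Delta+3\chi+2\Delta/25\le2\Delta$. This completes the induction. $\square$

**Privacy.** Fix good transcripts for neighbors $\mathbf X$ and $\mathbf X'$. Let $F$ and $F'$ be the output laws conditional on them, and set $s=0$ for a transcript that halts.

If $s>0$, Lemma 6 gives $s'\ge s-50\Delta$. This inequality is trivial if $s=0$. By symmetry, $|s-s'|\le50\Delta$. Both $\log\psi$ and $\log(1-\psi)$ are $\beta$-Lipschitz. So, with $\epsilon_0=50\beta\Delta$,
$$\psi(s)\le e^{\epsilon_0}\psi(s'),\qquad1-\psi(s)\le e^{\epsilon_0}(1-\psi(s')).\tag{10}$$

*Case $s=0$.* We have $\psi(0)\le\delta_1$. If $\bot\notin A$, then $F(A)\le\delta_1$. If $\bot\in A$, then
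$$F(A)\le1\le1-\psi(0)+\delta_1\le e^{\epsilon_0}(1-\psi(s'))+\delta_1\le e^{\epsilon_0}F'(A)+\delta_1 .$$

*Case $s>0$.* Lemma 6 applies, and neither run halts. From now on all quantities refer to stage $m$. Since $\hat b\ge\eta$, we have $b\ge\eta/2$. The release step therefore fails with probability $f=(1-b)^R\le\delta_1$, and similarly $f'\le\delta_1$. When it succeeds, its output has law
$$\nu(d\theta)=u(\theta,m)^2\,w_m(d\theta)/z^* .$$
We claim that for all $A$,
$$\nu(A)\le e^{\epsilon_1}\nu'(A)+\delta_1,\tag{11}$$
with $\epsilon_1=O(\Delta\log(1/\delta))$ in case (a) and $\epsilon_1=(2+\kappa/2)\Delta$ in case (b).

In case (a), apply Lemma 5 with $5\Delta$ in place of $\Delta$. The law $\nu$ is $Q$ conditioned on level $m$, an event of probability $b$. So the exceptional set has $\nu$-probability at most $4te^{1-t}/\eta$. Here $1/\eta=O(m)$ and $m\le1/\delta$, so some $t=O(\log(1/\delta))$ makes this at most $\delta_1$. Outside that set,
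$$u^2\le e^{t(e^{5\Delta}-1)}(K/K')\,v^2\le e^{(e^5t+5)\Delta}\,v^2 .$$
Also $w_m\le e^\Delta w_m'$ and $z^{*\prime}\le e^{2\Delta}z^*$. Equation 11 follows with $\epsilon_1=(e^5t+8)\Delta$.

In case (b), claim 2 of Lemma 6 gives $\sqrt{\nu(A)}\le\|v\mathbf 1_A\|/\|u\|+\chi$. Using claim 3,
$$\nu(A)-2\chi\le\big(\sqrt{\nu(A)}-\chi\big)_+^2\le\frac{\|v\mathbf 1_A\|^2}{z^*}\le e^\Delta\,\frac{z^{*\prime}}{z^*}\,\nu'(A)\le e^{2\Delta+3\chi}\nu'(A).$$
Equation 11 follows, since $3\chi\le\kappa\Delta/2$ and $2\chi\le\delta_1$.

Equation 11 implies
$$\nu(A)\le(1-f')\nu(A)+\delta_1\le e^{\epsilon_1}(1-f')\nu'(A)+2\delta_1.$$
Combining this with Equation 10,
$$\begin{aligned}F(A)&\le\psi(s)\,\nu(A)+(1-\psi(s))\mathbf 1_A(\bot)+\delta_1\\&\le e^{\epsilon_0+\epsilon_1}\big[\psi(s')(1-f')\,\nu'(A)+(1-\psi(s'))\mathbf 1_A(\bot)\big]+3\delta_1\\&\le e^{\epsilon_0+\epsilon_1}F'(A)+3\delta_1 .\end{aligned}$$

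The final bound thus holds for every pair of good transcripts. Draw the two transcripts independently and take expectations. The event that either is not good adds at most $2\delta_1$. So Algorithm 2 is $(\epsilon_0+\epsilon_1,5\delta_1)$-private, and $5\delta_1\le\delta$. In case (a), $\epsilon_0=50\Delta\log(10/\delta)$. In case (b), $\epsilon_0=\kappa\Delta/2$. This proves both privacy statements.

**Accuracy.** Suppose that $h(\mathbf X)\le h$ and the transcript is good. We show by induction that the run does not halt, that $z_k/Z_k\in[1/2,2]$, and that $\hat D_k\le100m\eta$ at every stage. Note that $z_0=Z_0=1$.

Assume the bound on the weights up to level $k$. Let tildes refer to the ideal chain on levels $0,\dots,k$, with rate $4\lambda$. Then $\mu\le2\tilde\mu$ and $c\ge\tilde c/2$. Also $\tilde\mu(S)\le3m$ and $\mu(S)\le5m$. Use Equation 3 for both chains, followed by Equation 7:
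$$\begin{aligned}\int(1-u)\,d\mu&=\int(1-u^2)\,d\mu-\frac{\mathcal E(u,u)}\lambda\ \le\ 2\Big[\tilde\mu(S)-\frac{\tilde{\mathcal B}(u,u)}{4\lambda}\Big]\\&\le2\Big[\tilde\mu(S)-\frac{\tilde K}{4\lambda}\Big]=2\int(1-\tilde u)\,d\tilde\mu\ \le\ 24\lambda hm=\alpha\eta .\end{aligned}$$
Equation 4 and $\lambda/K=a\le1$ then give $q\le\eta$. Also $a=1/\int u\,d\mu\ge1/(5m)$.

Since $\ell_{\mathbf X}\ge-m$, we have $\int g\,d\mu=Z_{k+1}/z_k\ge1/(2e)>1/6$. Moreover $\int(1-u^2)g\,d\mu\le2\alpha\eta$. Therefore
$$\frac{z^*}{Z_{k+1}}=\frac{\int u^2g\,d\mu}{\int g\,d\mu}\in[1-12\alpha\eta,\,1]\subset[0.9,\,1].\tag{12}$$
It follows that $b=a\int u^2g\,d\mu\ge1/(40m)$, so $D\le80m\eta<1$. Equation 9 now gives $\hat D_k\le100m\eta<1$ and $z_{k+1}/Z_{k+1}\in[1/2,2]$. This completes the induction.

By the definition of $\eta$, we obtain $s\ge(2/\beta)\log(1/\delta_1)$. Hence $1-\psi(s)\le e^{-\beta s}/\delta_1\le\delta_1$. The release step fails with probability at most $\delta_1$, as before.

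At stage $m$ we have $z^*\le Z_m$, so $\nu\ge u(\cdot,m)^2\pi_{\mathbf X}$. By Equation 12, the total variation distance from $\nu$ to $\pi_{\mathbf X}$ is at most $1-z^*/Z_m\le12\alpha\eta$. Including the probability that the transcript is not good, the total error is at most $3\delta_1+12\alpha\eta\le\alpha$.

**Running time.** There are at most $(m+2)R$ round trips, each of expected length $2/\lambda$. The expected number of steps is therefore
$$O\Big(\frac{hm^2\log(1/\delta)}{\alpha\Delta^2\eta^3}\Big).$$
In case (a), $1/\eta=O(m)$. In case (b), $1/\eta=O\big(m(\kappa\delta)^{-2}(10/\delta)^{200/\kappa}\big)$. The stated bound then follows from $m/\alpha\le1/\delta$, $\delta\le1/2$ and $1/\kappa\le2^{1/\kappa}$. $\square$

### B.4 PROOF OF PROPOSITION 3

Consider the ideal chain on levels $0,\dots,k$, and let $\pi_j=w_j/Z_j$. For bounded $f$ with $f(o)=0$, put $f_j=f(\cdot,j)$. Let $M_j$ and $V_j$ be the mean and variance of $f_j$ under $\pi_j$. For $j\ge1$, put
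$$J_j=\int(f_j-f_{j-1})^2\,d\min(\pi_{j-1},\pi_j).$$
The kernel $P_0$ has gap 1, so the gap assumption gives
$$3\,\mathcal E(f,f)\ge\gamma\sum_{j=0}^kV_j+M_0^2+\sum_{j=1}^kJ_j .$$

Since $d\pi_j/d\pi_{j-1}\ge1/e$, the measure $\min(\pi_{j-1},\pi_j)$ has mass at least $1/e$. Write
$$M_j-M_{j-1}=(M_j-f_j)+(f_j-f_{j-1})+(f_{j-1}-M_{j-1}),$$
square, and integrate against this measure. We get $(M_j-M_{j-1})^2\le3e(V_j+J_j+V_{j-1})$. Summing over levels and applying Cauchy–Schwarz gives $M_j^2=O(m/\gamma)\,\mathcal E(f,f)$ for each $j$. Hence
$$\int f^2\,d\mu=\sum_j(M_j^2+V_j)\le\Lambda\,\mathcal E(f,f),\qquad\Lambda=O(m^2/\gamma).$$

Now take $f=1-u$. By Equation 4, $\mathcal E(f,f)=\lambda\int uf\,d\mu\le\lambda\int f\,d\mu$. Together with $(\int f\,d\mu)^2\le\mu(S)\int f^2\,d\mu$, this yields
$$\int\frac{1-u}\lambda\,d\mu\le\Lambda\,\mu(S).$$
As $\lambda\to0$, the integrand tends to $E_x[\tau]$. Fatou's lemma gives $h(\mathbf X)\le\Lambda$. $\square$
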